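\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Generalised probabilistic theories that obey Holevo's inequality\\ and have maximal advantage over quantum communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalised probabilistic theory (GPT) consists of a cone of states and the full dual cone of effects. We say that it has entropic capacity at most $L$ if its states carry an entropy, with values in $[0,L]$, that satisfies Holevo's inequality for every ensemble and every measurement. Such a system obeys information causality just as a message of $L$ bits does.

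We show that, for every $\delta>0$, a single system of entropic capacity at most $1+\delta$ can compute with error $\delta$ a partial Boolean function of two $n$-bit strings whose quantum communication complexity is $\Omega(n)$, even with interaction and unlimited entanglement. The same separation holds for a total function, with a constant advantage in place of error $\delta$.

The threshold is sharp. The systems of entropic capacity exactly one bit are the Euclidean balls, and in this setting each of them can be replaced by one classical bit and entanglement.

The proof builds nearly Euclidean norms from sparse random graphs, and shows that every nearly Euclidean ball, in any dimension, carries an entropy after a small perturbation.
\end{abstract}

\section{Introduction}

One way to understand quantum theory is to place it among the generalised probabilistic theories (GPT) and ask which of its limitations follow from principles about information. Two such principles have been especially influential. The first is that communication problems should not become too easy~\cite{vanDam}. The second is information causality~\cite{IC}: a message of $m$ bits should give access to at most $m$ bits of the sender's data, summed over all the questions that the receiver might ask.

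Fiorini, Massar, Patra and Tiwary~\cite{FMPT} studied communication complexity in an arbitrary GPT. They observed that a comparison with quantum theory requires an analogue of Holevo's theorem~\cite{Holevo}, which fixes what a message is worth. They proved that a system of dimension $k$ has classical capacity at most $\log k$. With this cost, they showed that the completely positive cone is exponentially more efficient than classical communication for computing a matrix in expectation. They conjectured a similar gap with quantum communication, and proposed such gaps as grounds for rejecting a theory.

This raises the question whether Holevo's theorem itself forbids such gaps. A bound on the classical capacity does not. The hypercube systems of Brunner, Kaplan, Leverrier and Skrzypczyk~\cite{BKLS} have capacity one bit and compute every Boolean function. But they do so by storing a whole truth table, in violation of information causality; milder violations occur already for polygons~\cite{MP}. The full form of Holevo's theorem excludes this. It bounds the information obtained from an ensemble by a difference of entropies, and entropy inequalities of this kind imply information causality~\cite{IC,Barnum,AS}. We therefore charge for a system the range of the best entropy that it admits, and call this its \emph{entropic capacity}. A classical or quantum system with $d$ levels costs $\log d$.

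Our main result (Theorem~\ref{thm:main}) is that the largest conceivable gap survives this accounting. One system of entropic capacity $1+\delta$, sent from Alice to Bob, solves with error $\delta$ a problem on $n$-bit inputs that requires $\Omega(n)$ qubits. The quantum protocol may be interactive, may use any entangled state, and needs only an exponentially small advantage. The order $n$ is optimal, since Alice can send her input. The capacity is optimal too: at exactly one bit the state space is a Euclidean ball, and one entanglement-assisted bit simulates the protocol (Theorem~\ref{thm:one}). Thus an exact information axiom forces quantum behaviour, while an arbitrarily small relaxation of it gives no nontrivial bound on the order of the quantum cost.

Recent work on information causality has concentrated on nonlocal boxes. Pompili and Weilenmann~\cite{PW} found post-quantum correlations that satisfy it. In~\cite{Copies} it is shown that boxes can pass all its tests on a fixed number of copies and exceed the quantum bias in a game by an arbitrary factor. A box comes with a prescribed list of measurements. Here, as in~\cite{FMPT}, \emph{every} element of the dual cone is an effect, and one entropy has to control all of them. This makes the problem one about the geometry of normed spaces. The closest geometric result we know is the construction of a super-reflexive space whose sphere does not embed uniformly in Hilbert space~\cite{Sphere}, which we do not use. We need uniform convexity with exponent exactly two and constant close to one, for graphs whose degree is a power of their size.

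The proof has two parts. First, a norm that nearly satisfies the parallelogram law can be perturbed so that its ball has entropic capacity nearly one (Theorem~\ref{thm:entropy}). This uses Pisier's renorming theorem~\cite{Pisier} and an averaging of norms in the manner of Asplund~\cite{Asplund}. Second, arbitrary signs on the edges of a locally sparse graph can be realised as nearly perfect correlations in such a norm (Theorem~\ref{thm:graph}). On forests we use a finite-range version of the analytic family of Pytlik and Szwarc~\cite{PS}. We pass to small subgraphs by cutting long paths, as in~\cite{ABLT,CMM}, and then glue the local norms into a global one.

As in~\cite{FMPT}, a GPT here describes one system, possibly accompanied by classical bits; we make no claim about tensor products. Our systems have dimension exponential in $n$, and the graphs are obtained by the probabilistic method.

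Sections 2 to 5 contain the results on entropy and communication. Section 6 contains the geometric construction, and uses no GPT notions.

\section{Generalised probabilistic theories and entropy}

\subsection{States and measurements}

Let $C$ be a proper cone in a finite-dimensional real space, and let $u$ be an interior point of the dual cone $C^*$. The states of GPT$(C,u)$ form the set $\Omega=\{\omega\in C\mid\langle u,\omega\rangle=1\}$, which we assume has more than one point. A measurement $M$ is any finite family of effects $e_i\in C^*$ with sum $u$. Outcome $i$ has probability $\langle e_i,\omega\rangle$, and $H_M(\omega)$ denotes the Shannon entropy of the outcome. Entropies are in bits unless stated otherwise.

\subsection{Entropic capacity}

A function $S:\Omega\to\RR$ is a \emph{Holevo entropy} if, for every finite ensemble $\{p_x,\omega_x\}$ and every measurement, the label $X$ and the outcome $Y$ satisfy
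\begin{equation}\label{eq:holevo}
I(X;Y)\le S\Big(\sum_xp_x\omega_x\Big)-\sum_xp_xS(\omega_x).
\end{equation}
Equivalently, $S-H_M$ is concave for every $M$. The \emph{entropic capacity} $I_S(C,u)$ is the infimum of the $L$ for which some Holevo entropy has values in $[0,L]$. When finite it is attained, by Tychonoff's theorem. It is at least the classical capacity considered in~\cite{FMPT}. The Shannon and von Neumann entropies give $I_S=\log d$ for classical and quantum systems with $d$ levels.

The usual telescoping argument~\cite{Nayak,IC} gives information causality.

\begin{lem}\label{lem:ic}
Alice holds independent finite random variables $A_1,\dots,A_k$, and sends Bob one system and an $m$-bit message $B$. Given $i$ and $B$, Bob chooses a measurement and obtains $Y_i$. Then $\sum_iI(A_i;B,Y_i)\le m+I_S(C,u)$.
\end{lem}

\begin{proof}
Let $\omega_i$ be the mean state given $B,A_1,\dots,A_i$. By independence and~\eqref{eq:holevo},
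\[
I(A_i;B,Y_i)\le I(A_i;B,Y_i\mid A_{<i})\le I(A_i;B\mid A_{<i})+\mathbb{E}S(\omega_{i-1})-\mathbb{E}S(\omega_i).
\]
Now sum over $i$.
\end{proof}

Shared randomness is handled by conditioning on it.

\subsection{GPT based on normed spaces}

A finite-dimensional normed space defines the cone $\{(t,x)\mid\|x\|\le t\}$, with unit $(1,0)$. Its states form the unit ball. After discarding zero effects, the outcome probabilities of a measurement are
\begin{equation}\label{eq:meas}
a_i(1+g_i(x)),\qquad a_i>0,\quad\|g_i\|_*\le1,\quad\sum_ia_i=1,\quad\sum_ia_ig_i=0.
\end{equation}
All these systems have classical capacity one bit, since no probability exceeds twice its value at the centre. Their entropic capacities vary widely: by Lemma~\ref{lem:ic}, the cube $[-1,1]^k$ has $I_S\ge k$.

Write $\av F(x\pm y)=\frac12(F(x+y)+F(x-y))$. For $0<\theta\le1$, call a norm \emph{$\theta$-convex} if
\begin{equation}\label{eq:convex}
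\av\|x\pm y\|^2\ge\|x\|^2+\theta\|y\|^2\qquad\text{for all }x,y.
\end{equation}
Applying this to the pair $x+y$, $x-y$ gives
\begin{equation}\label{eq:reverse}
\av\|x\pm y\|^2\le\theta^{-1}(\|x\|^2+\|y\|^2).
\end{equation}
So a $1$-convex norm satisfies the parallelogram law and is Euclidean.

\section{Systems of capacity one bit}

\begin{thm}\label{thm:one}
Every GPT has $I_S\ge1$, with equality if and only if $\Omega$ is an ellipsoid. In that case, sending one system and making a two-outcome measurement on it can be simulated exactly with shared entanglement and one classical bit.
\end{thm}

Related derivations of the ball from information axioms appear in~\cite{MMAP,WM}. The simulation is that of the hyperbits of Paw{\l}owski and Winter~\cite{Hyperbits}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Call two states antipodal if some measurement distinguishes them perfectly. Every point of the relative boundary of $\Omega$ has an antipode: take a supporting affine function and rescale its range to $[0,1]$. Applying~\eqref{eq:holevo} to an antipodal pair shows that $I_S\ge1$.

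Suppose that $S$ has values in $[0,1]$. Then $S$ vanishes on antipodal pairs and equals $1$ at their midpoints. By~\eqref{eq:holevo}, $S$ is strictly concave, so all these midpoints coincide. Taking this point as origin, $\Omega$ is the unit ball of a norm.

Let $\|x\|=1$ and $0\le r<1$, put $p=(1+r)/2$, and let $h_2$ be the binary entropy. Use a measurement distinguishing $x$ from $-x$. Writing $rx$ as a mixture of $\pm x$ gives $S(rx)\ge h_2(p)$. Writing $0=t(rx)+(1-t)(-x)$ gives $1-th_2(p)\le1-tS(rx)$. Hence
\begin{equation}\label{eq:ball}
S(x)=h_2\big((1+\|x\|)/2\big)\qquad\text{on }\Omega.
\end{equation}
If $\|f\|_*=1$, then $S(x)-h_2((1+f(x))/2)$ is concave. Rescaling about the origin shows that $\|x\|^2-f(x)^2$ is convex, so $\av\|x\pm y\|^2\ge\|x\|^2+f(y)^2$. Choosing $f(y)=\|y\|$, we see that the norm is $1$-convex.

Conversely, on a Euclidean ball define $S$ by~\eqref{eq:ball}. Concavity of $S-H_M$ can be checked on discs through the centre. Such a disc is a section of the Bloch ball, on which $M$ is a qubit measurement and $S$ is the von Neumann entropy. So Holevo's theorem applies.

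Finally, a two-outcome measurement accepts with probability $\alpha+\beta\langle g,x\rangle$, where $\|g\|=1$ and $0\le\beta\le\min(\alpha,1-\alpha)$. By Tsirelson's theorem~\cite{Tsirelson}, entangled players holding $x$ and $g$ can produce signs $a,b$ with $\mathbb{E}\,ab=\langle g,x\rangle$. Alice sends $a$, and Bob accepts with probability $\alpha+\beta ab$.
\end{proof}

\section{Holevo's inequality for nearly Euclidean GPT}

\begin{thm}\label{thm:entropy}
For every $\delta\in(0,1)$ there is $\eps>0$ with the following property. Every finite-dimensional space with a $(1-\eps)$-convex norm $|\cdot|$ has a norm $\|\cdot\|$, with $(1-\delta)|x|\le\|x\|\le|x|$, whose unit ball has entropic capacity at most $1+\delta$.
\end{thm}

The point is that $\eps$ does not depend on the dimension. The difficulty lies near the boundary, where outcomes of small probability can carry much information. We first make the boundary regular.

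\subsection{Regularising the boundary}

In this section $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants.

\begin{lem}\label{lem:reg}
There are absolute constants $A$ and $\gamma_1,\gamma_2\in(0,1)$, with $\gamma_1+\gamma_2>1$, such that the following holds for $0<\eps\le1/2$. Every finite-dimensional space with a $(1-\eps)$-convex norm $|\cdot|$ has a norm with $|x|/(1+A\eps)\le\|x\|\le|x|$ such that, whenever $\|y\|=\|h\|_*=h(y)=1$,
\begin{align}
|x-y|^2&\le A(1-h(x))^{\gamma_1}&&\text{for }\|x\|\le1,\label{eq:cap1}\\
\|g-h\|_*^2&\le A(1-g(y))^{\gamma_2}&&\text{for }\|g\|_*\le1.\label{eq:cap2}
\end{align}
\end{lem}

\begin{proof}
By Pisier's theorem~\cite{Pisier}, for every sufficiently large $q$ the dual of a uniformly convex Banach space has an equivalent norm $N$ with $\av N(f\pm g)^q\ge N(f)^q+|g|_*^q$. Apply this to the $\ell_2$-sum of all the $\frac12$-convex norms on $\RR^1,\RR^2,\dots$. We obtain such an $N$ on the dual of our space, with an absolute $q\ge4$ and $N(f)\lesssim|f|_*$.

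For $k\ge0$ let $\kappa_k=\eps2^{-k}$, and let $|\cdot|_k$ be the norm whose dual is $(|f|_*^q+\kappa_kN(f)^q)^{1/q}$. Then $|x|_k\le|x|\le(1+O(\kappa_k))|x|_k$. The dual of $|\cdot|_k$ has modulus of convexity $\gtrsim\kappa_k\sigma^q$ at $\sigma$. By Lindenstrauss's duality formula~\cite{Lind}, $|\cdot|_k$ has modulus of smoothness $\lesssim\kappa_k^{1-p}\tau^p$ at $\tau$, where $p=q/(q-1)$. Put
\[
a=\frac3{2q},\qquad w_k=(1-2^{-a})2^{-ak},\qquad\|x\|^2=\sum_{k\ge0}w_k|x|_k^2,\qquad\gamma_1=\frac1{1+a},\quad\gamma_2=\frac2{q+2}.
\]
Then $a>p-1$ and $\gamma_1+\gamma_2>1$, and the two norms compare as stated.

For~\eqref{eq:cap1}, let $m=(x+y)/2$ and $\tau=|x-y|>0$. Every $|\cdot|_j^2$ is convex, so for each $k$
\[
1-h(x)\ge1-\|m\|^2\ge w_k\Big(\frac{|x|_k^2+|y|_k^2}2-|m|_k^2\Big)\ge w_k\big(\tau^2/8-O(2^{-k})\big).
\]
Taking $2^{-k}$ to be a small constant multiple of $\tau^2$ gives $1-h(x)\gtrsim\tau^{2+2a}$.

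For~\eqref{eq:cap2}, let $s=1-g(y)$; we may assume $s<1$. For $\|z\|=1$ and $0<\tau\le1$,
\[
\tau(g-h)(z)-s=g(y+\tau z)+h(y-\tau z)-2\le\av\|y\pm\tau z\|^2-1.
\]
The right side is $O(\tau^2+\eps)$ by~\eqref{eq:reverse}. It is also $O(\sum_kw_k\kappa_k^{1-p}\tau^p)=O(\eps^{1-p}\tau^p)$. If $s=0$, let $\tau\to0$. If $s\ge\eps$, take $\tau=\sqrt s$ to get $\|g-h\|_*^2\lesssim s$. If $0<s<\eps$, the choices $\tau=\sqrt\eps$ and $\tau=s^{1/p}\eps^{1/q}$ give
\[
\|g-h\|_*^2\lesssim\min\{\eps,(s/\eps)^{2/q}\}\le\eps^{\gamma_2}(s/\eps)^{2(1-\gamma_2)/q}=s^{\gamma_2}.\qedhere
\]
\end{proof}

\subsection{Construction of the entropy}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Take the norm of Lemma~\ref{lem:reg}, and use natural logarithms. For the measurement~\eqref{eq:meas}, $-H_M$ differs by an affine function from
\[
F(x)=\sum_ia_i\phi(g_i(x)),\qquad\phi(s)=(1+s)\ln(1+s).
\]
We need one function $D$, with oscillation at most $(1+\delta)\ln2$ on the ball, such that $D-F$ is convex for every measurement. Then $\sup D-D$ is the required entropy.

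All functions below are continuous on the closed ball. It is therefore enough to compare second derivatives, as measures, along lines $x+tz$ in the open ball. For $\lambda\in(1/2,1)$ write $F=F_1+F_2$, where $F_1(x)=\lambda^{-2}F(\lambda x)$.

\medskip\noindent\emph{The boundary term $F_2$.}
Let $\beta=(\gamma_1+\gamma_2-1)/2$ and $\gamma=\gamma_1-\beta=1+\beta-\gamma_2$. The quantity $\frac1{1+s}-\frac1{1+\lambda s}$ is nonpositive for $s\ge0$. For $s<0$ it is at most $(1-\lambda)^\beta(1+s)^{-1-\beta}$, because $1+\lambda s\ge\max(1-\lambda,1+s)$. Hence, for $x\ne0$,
\[
F_2''\le(1-\lambda)^\beta\sup\Big\{\frac{g(z)^2}{(1+g(x))^{1+\beta}}\ \Big|\ \|g\|_*\le1,\ g(x)<0\Big\}.
\]
Let $r=1-\|x\|$, and let $h$ be a norming functional of $y=x/\|x\|$. For $g$ as above we have $1+g(y)\le1+g(x)$. So~\eqref{eq:cap2}, applied to $-g$, gives $g(z)^2\le2h(z)^2+2A(1+g(x))^{\gamma_2}|z|^2$. Since $1+g(x)\ge r$,
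\begin{equation}\label{eq:F2}
F_2''\lesssim(1-\lambda)^\beta\big(r^{-1-\beta}h(z)^2+r^{-\gamma}|z|^2\big).
\end{equation}

The function $W(x)=-(1-\|x\|)^{1-\beta}$ is convex, and $W''\ge\beta(1-\beta)r^{-1-\beta}h(z)^2$, because the derivative of the norm along the line is $h(z)$ almost everywhere. For the other term of~\eqref{eq:F2}, and $\sigma\in\{1,\frac12,\frac14,\dots\}$, put
\[
V_\sigma(x)=\max\Big\{0,\ \sup_{(y,h)}\big[\,|x-y|^2+A\sigma^{\gamma_1-1}(h(x)-1+\sigma)\big]\Big\},
\]
where the supremum is over all pairs with $\|y\|=\|h\|_*=h(y)=1$. This function is convex. By~\eqref{eq:cap1}, with $s=1-h(x)$, the bracket is at most $A(s^{\gamma_1}-\sigma^{\gamma_1-1}s+\sigma^{\gamma_1})\le2A\sigma^{\gamma_1}$. Where $r<\sigma$ the supremum is positive, as one sees from $y=x/\|x\|$. There $V_\sigma$ is a supremum of functions with second derivative at least $2(1-\eps)|z|^2$, so $V_\sigma''\ge|z|^2$.

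Consequently $V=\sum_\sigma\sigma^{-\gamma}V_\sigma$ is convex and bounded by an absolute constant, and $V''\gtrsim r^{-\gamma}|z|^2$. For a suitable absolute $A'$, the function $D_2=A'(1-\lambda)^\beta(W+V)$ makes $D_2-F_2$ convex for every measurement. Fix $\lambda$, depending only on $\delta$, so that $D_2$ has oscillation at most $\delta/10$.

\medskip\noindent\emph{The interior term $F_1$.}
Below, $o(1)$ tends to zero with $\eps$, uniformly in the space, the line and the measurement. Let
\[
G(s)=\tfrac12\big(\phi(\sqrt s)+\phi(-\sqrt s)\big)=\sum_{k\ge1}\frac{s^k}{2k(2k-1)},\qquad
D_1(x)=\lambda^{-2}G(\lambda^2|x|^2)+\frac\delta{10}|x|^2.
\]
For small $\eps$ this is defined on the ball, and $0\le D_1\le\ln2+\delta/10+o(1)$.

Consider a line with $|z|=1$. By compactness, and because $1$-convex norms are Euclidean, the span of $x$ and $z$ has a Euclidean norm with $|\cdot|\le|\cdot|_E\le(1+o(1))|\cdot|$. Its unit disc consists of states, so by~\eqref{eq:ball} and the converse part of Theorem~\ref{thm:one}, $G(|\cdot|_E^2)-F$ is convex on that disc. Put $b(t)=|x+tz|^2$ and $b_E(t)=|x+tz|_E^2$. On the part of the line inside the ball we have $\lambda^2b_E\le\lambda$ for small $\eps$. Therefore
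\[
F_1''\le\lambda^2G''(\lambda^2b_E)(b_E')^2+G'(\lambda^2b_E)\,b_E''.
\]
On bounded intervals the convex function $b$ is within $o(1)$ of the quadratic $b_E$, so $b'=b_E'+o(1)$. Also $b''\ge2(1-\eps)\ge b_E''-o(1)$. As $G'$ and $G''$ are positive and continuous on $[0,\lambda]$, we get $(\lambda^{-2}G(\lambda^2b))''\ge F_1''-o(1)$. The last term of $D_1$ absorbs the error. So $D_1-F_1$ is convex for small $\eps$, and $D=D_1+D_2$ has the required properties.
\end{proof}

\section{Communication complexity with one system}

Alice and Bob receive inputs in $\{0,1\}^n$. In a \emph{one-system protocol}, Alice sends a normalised state depending on her input, and Bob outputs the result of a two-outcome measurement depending on his. They share neither randomness nor entanglement. Success probabilities refer to the worst input on which the function is defined.

\begin{thm}\label{thm:main}
For every $\delta\in(0,1/2)$ there are $c,\gamma>0$ such that, for all large $n$, there are a partial Boolean function $f$ and a total Boolean function $f'$ on $\{0,1\}^n\times\{0,1\}^n$ with the following properties.
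\begin{enumerate}
\item[(a)] Each has a one-system protocol in a GPT of entropic capacity at most $1+\delta$. The success probability is at least $1-\delta$ for $f$, and at least $1/2+\gamma$ for $f'$.
\item[(b)] Every quantum protocol that computes either function with success probability at least $1/2+2^{-cn}$ exchanges at least $cn$ qubits, whatever the number of rounds and the shared entanglement.
\end{enumerate}
\end{thm}

The inputs will be vertices of a graph. The function $f'$ asks whether they are adjacent, and $f$ asks for a sign written on the edge between them. Call a graph \emph{$(\eta,k)$-sparse} if its girth is at least $1/\eta$ and every set $W$ of at most $k$ vertices spans at most $(1+\eta)|W|$ edges. The following theorem is proved in Section 6.

\begin{thm}\label{thm:graph}
For every $\eps\in(0,1)$ there are $\eta,\gamma_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $G$ be an $(\eta,\Delta^{C_0})$-sparse graph with degrees at most $\Delta$, where $\Delta\ge2$, and let each edge carry a sign $s(vw)$. Then some finite-dimensional space with a $(1-\eps)$-convex norm has vectors $x_v$ and functionals $g_w,g'_w$, all of norm at most one, such that
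\[
s(vw)\,g_w(x_v)\ge1-\eps\quad\text{and}\quad g_w'(x_v)=\gamma_0\,s(vw)
\]
when $v,w$ are adjacent, and $g_w'(x_v)=0$ otherwise.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps\le\delta$ from Theorem~\ref{thm:entropy}, and then $\eta,\gamma_0,C_0$ from Theorem~\ref{thm:graph}. Let $N=2^n$ and $d=N^{\eta/(16C_0)}$. Join each input of Alice to each input of Bob independently with probability $d/N$. Let $A$ be the $N\times N$ adjacency matrix and $J$ the all-ones matrix. Write $\|W\|_{\infty\to1}$ for the maximum of $a^\intercal Wb$ over sign vectors $a,b$.

With probability tending to one, the following hold.
\begin{itemize}
\item All degrees are at most $2d$, and there are at least $3Nd/4$ edges, by Chernoff's bound.
\item $\|A-\frac dNJ\|_{\infty\to1}\le6N\sqrt d$. By Bernstein's inequality, each of the $4^N$ pairs $a,b$ violates this with probability at most $e^{-6N}$.
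\item No set of $k\le N^{\eta/8}$ vertices spans more than $(1+\eta)k$ edges. For given $k$, the failure probability is at most $(2N)^k(ekd/N)^{(1+\eta)k}\le(15N^{-\eta/2})^k$.
\item There are at most $N$ cycles shorter than $1/\eta$. Their expected number is at most $\eta^{-1}d^{1/\eta}\le\eta^{-1}N^{1/16}$.
\end{itemize}
Delete an edge from each short cycle, and keep the name $A$. For large $n$ the resulting graph is $(\eta,(2d)^{C_0})$-sparse. Choose independent uniform signs on its edges. Let $W$ be the signed adjacency matrix, and let $W'=A-\frac dNJ$. By Hoeffding's inequality and the same union bound, we can fix the signs so that
\begin{equation}\label{eq:disc}
\|W\|_{\infty\to1},\ \|W'\|_{\infty\to1}\le7N\sqrt d,\qquad\sum_{v,w}|W_{vw}|,\ \sum_{v,w}|W'_{vw}|\ge Nd/2.
\end{equation}
Let $f(v,w)=s(vw)$ on the edges, and let $f'(v,w)$ be the sign of $W'_{vw}$.

For (a), apply Theorem~\ref{thm:graph} and renorm by Theorem~\ref{thm:entropy}. The $x_v$ remain states, and $(1-\delta)g_w$ has dual norm at most one. Alice sends $x_v$, and Bob uses the effects $\frac12(1\pm(1-\delta)g_w)$. They succeed with probability at least $\frac12(1+(1-\delta)^2)\ge1-\delta$. For $f'$, do the same with all signs positive, and let Bob accept state $x$ with probability
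\[
\frac12+\frac{1-\delta}4\Big(g'_w(x)-\frac{\gamma_0}2\Big).
\]
This lies in $[0,1]$ on the whole ball, and gives advantage $\gamma=(1-\delta)\gamma_0/8$.

For (b), let $Z$ be the matrix of expected $\pm1$ outputs of an entanglement-assisted protocol exchanging $t$ qubits. By a theorem of Linial and Shraibman~\cite{LS}, $Z_{vw}=\langle a_v,b_w\rangle$ for Euclidean vectors with $\max_v\|a_v\|_2\cdot\max_w\|b_w\|_2\le2^{O(t+1)}$. If the protocol computes $f$ with advantage $\alpha$, then~\eqref{eq:disc} and Grothendieck's inequality give
\[
\alpha Nd\le\sum_{v,w}W_{vw}Z_{vw}\le2^{O(t+1)}N\sqrt d.
\]
The same holds for $f'$ with $W'$. Since $\log d$ is a fixed positive multiple of $n$, (b) follows for small $c$.
\end{proof}

\section{Nearly Euclidean norms from sparse graphs}

We prove Theorem~\ref{thm:graph} in four steps. The first reduces the problem to vectors of small support. The second treats forests. The third describes small subgraphs of a sparse graph, and the fourth defines consistent norms on them. We write $e_v$ for the coordinate vectors.

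\subsection{Gluing norms on sparse vectors}

A vector is \emph{$m$-sparse} if it has at most $m$ nonzero coordinates.

\begin{lem}\label{lem:glue}
Let $0<\eps\le1/2$ and $D\ge2$. There is an integer $m\le D^{c(\eps)}$ with the following property. Let $I$ be finite, and let $\Phi$ be a function on the $m$-sparse vectors of $\RR^I$. Suppose that $\Phi$ is the square of a $\theta$-convex norm on each coordinate subspace of dimension at most $m$, and that $D^{-1}\|z\|_2^2\le\Phi(z)\le D\|z\|_2^2$. Then $\RR^I$ has a $\theta'$-convex norm $|\cdot|$, where $\theta'=\theta(1-\eps)/(1+4\eps)$, such that
\begin{enumerate}
\item[(a)] $|e_v|^2\le(1+4\eps)(\Phi(e_v)+\eps)$ for all $v\in I$;
\item[(b)] $|g|_*^2\le1+\eps$ whenever $\|g\|_2^2\le D$ and $g(z)^2\le\Phi(z)$ for all $m$-sparse $z$.
\end{enumerate}
\end{lem}

The norm is an infimum over weighted decompositions, as in real interpolation~\cite{LP}. A small $\ell_1$ penalty, as in~\cite{Lasso}, keeps the optimal pieces sparse enough to be averaged.

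\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Let $\lambda=1-\eps$, and let $K$ be the least integer with $\lambda^K\le\eps/D^2$. Put $w_j=\eps\lambda^j$ for $0\le j<K$, and $w_K=\lambda^K$. These weights sum to one, and each is at least $\eps^2/D^2$. Set
\[
m=\big\lceil(16D^3\eps^{-5}3^K)^2\big\rceil\le D^{c(\eps)},\qquad b=(\eps3^{-K})^{1/2}m^{-1/4}.
\]
Call $\mathbf z=(z_0,\dots,z_K)$ admissible if $z_0,\dots,z_{K-1}$ are $m$-sparse. For such tuples define
\[
E(\mathbf z)=\sum_{j<K}\frac{\Phi(z_j)+\eps3^{-j}\|z_j\|_{4/3}^2}{w_j}+\frac{\|z_K\|_2^2}{Dw_K},\qquad
P(\mathbf z)=b\sum_{j<K}\|z_j\|_1,
\]
and $\tilde E=E+\eps(\sqrt E+P)^2$. Since $\|z_j\|_1\le m^{1/4}\|z_j\|_{4/3}$, the Cauchy--Schwarz inequality gives $P\le\sqrt E$. Thus $E\le\tilde E\le(1+4\eps)E$. Define
\[
|z|^2=\min\Big\{\tilde E(\mathbf z)\ \Big|\ \mathbf z\text{ admissible},\ \sum_jz_j=z\Big\}.
\]
The minimum exists, since $\tilde E$ is continuous and coercive on a finite union of subspaces.

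We claim that in a minimiser every $z_j$ with $j<K$ is $m/2$-sparse. Let $z_j$ have $k\ge1$ nonzero coordinates and sign vector $\sigma$. For small $t>0$, replace $z_j$ by $z_j-t\sigma$ and $z_K$ by $z_K+t\sigma$. Then $P$ decreases by $tbk$, and the $\ell_{4/3}$ term does not increase. By the triangle inequality, $\sqrt E$ increases by at most $t\Gamma\sqrt k$, where
\[
\Gamma^2=D/w_j+1/(Dw_K)\le2D^3/\eps^2.
\]
Minimality gives $\sqrt E\,\Gamma\sqrt k+\eps(\sqrt E+P)(\Gamma\sqrt k-bk)\ge0$. Hence $\eps bk\le2\Gamma\sqrt k$, and $k\le8D^3\eps^{-5}3^K\sqrt m\le m/2$, as claimed.

Now let $\mathbf x+\mathbf y$ and $\mathbf x-\mathbf y$ be minimisers for $x+y$ and $x-y$. By the claim, for each $j<K$ the vectors $x_j,y_j$ lie in a common coordinate subspace of dimension at most $m$. The shifted tuple
\[
\mathbf y'=(0,y_0,\dots,y_{K-2},y_{K-1}+y_K)
\]
is admissible and has sum $y$. The $\ell_{4/3}$ norm is $\frac13$-convex~\cite{BCL}. Therefore
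\[
\av E(\mathbf x\pm\mathbf y)-E(\mathbf x)\ge\sum_{j<K}\frac{\theta\Phi(y_j)+\eps3^{-j-1}\|y_j\|_{4/3}^2}{w_j}+\frac{\|y_K\|_2^2}{Dw_K}\ge\theta\lambda E(\mathbf y').
\]
The last step uses $\lambda/w_{j+1}=1/w_j$ for $j\le K-2$, together with
\[
\frac{\lambda\|y_{K-1}+y_K\|_2^2}{Dw_K}\le\frac\lambda{Dw_K}\Big(\frac{\|y_{K-1}\|_2^2}\eps+\frac{\|y_K\|_2^2}\lambda\Big)\le\frac{\Phi(y_{K-1})}{w_{K-1}}+\frac{\|y_K\|_2^2}{Dw_K}.
\]
The function $(\sqrt E+P)^2$ is convex on the segment joining $\mathbf x\pm\mathbf y$. We conclude that
\[
\av|x\pm y|^2\ge\tilde E(\mathbf x)+\theta'\tilde E(\mathbf y')\ge|x|^2+\theta'|y|^2.
\]
In particular $|\cdot|^2$ is midpoint convex. It is also locally bounded, even, homogeneous of degree two and positive away from zero. So $|\cdot|$ is a $\theta'$-convex norm.

For (a), take $z_j=w_je_v$. For (b), any admissible decomposition of $z$ gives
\[
|g(z)|\le\sum_{j<K}\sqrt{\Phi(z_j)}+\sqrt D\,\|z_K\|_2\le\Big(\sum_{j<K}w_j+D^2w_K\Big)^{1/2}\sqrt{E(\mathbf z)}\le\sqrt{(1+\eps)E(\mathbf z)}.\qedhere
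\]
\end{proof}

\subsection{Quadratic forms on forests}

Let $F$ be a finite forest with one root in each component. Attach a new infinite ray above each root, so that every vertex has a parent. Let $P$ be the linear map sending $e_v$ to the coordinate vector of the parent of $v$. Given a quadratic form $\mathfrak q$ on $\RR^R$, define for $z$ supported on $F$
\[
J_z(r)=\big(z(r),(Pz)(r),\dots,(P^{R-1}z)(r)\big),\qquad Q_F(z)=\sum_r\mathfrak q(J_z(r)),
\]
where $r$ runs over the forest and its rays. The $(v,w)$ matrix entry of $Q_F$ depends only on the distances from $v$ and $w$ to their lowest common ancestor. It vanishes unless this ancestor exists and both distances are less than $R$.

\begin{lem}\label{lem:forest}
For every $\eps\in(0,1)$ there are $R\ge2$, a positive definite form $\mathfrak q$ on $\RR^R$, a number $\gamma\in(0,1)$, and a function $\varphi:\{0,1,\dots,\infty\}\to[-1,1]$ with $\varphi(1)\ge1-\eps$ and $\varphi(k)=0$ for $k\ge R$, such that every rooted forest satisfies:
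\begin{enumerate}
\item[(a)] $Q_F(e_v)\le1+\eps$;
\item[(b)] $Q_{F'}\le(1+\eps)^2Q_F$ if $F'$ is the same forest with other roots;
\item[(c)] $\big(\sum_v\psi(\dist_F(v,w))z(v)\big)^2\le(1+\eps)Q_F(z)$ for every $w$, both for $\psi=\varphi$ and for $\psi=\gamma\mathbf 1_{\{1\}}$.
\end{enumerate}
\end{lem}

The maps $T$ below are those underlying the representations of~\cite{PS}. We obtain finite range by keeping only finitely many of their Taylor coefficients.

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
The set $\mathcal O=\{\rho\in\mathbb C\mid2|\mathrm{Im}\,\rho|<\eps(1-|\rho|)\}$ is open and convex, and contains $[0,1)$. Choose a probability measure $\nu$ on it, with a continuous positive density, such that $\int|1-\rho|\,d\nu\le\eps/2$. Let $\mathcal H$ be the Hilbert space of holomorphic functions in $L^2(\nu)$.

The Taylor coefficients at $0$ are continuous functionals that separate the points of $\mathcal H$, so their span is dense in $\mathcal H^*$. Hence, for some $R\ge2$, a combination $\Lambda$ of the first $R$ coefficients has norm at most one and lies within $\eps/2$ of the functional $h\mapsto\int h\,d\nu$. Put $\varphi(k)=\mathrm{Re}\,\Lambda(\rho^k)$ and $\varphi(\infty)=0$. This function has the stated properties. Choose $\gamma$ so that $h\mapsto\gamma h'(0)$ has norm at most one. Finally let
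\[
\mathfrak q(t_0,\dots,t_{R-1})=\min\Big\{\|h\|_{\mathcal H}^2\ \Big|\ h\equiv\sqrt{1-\rho^2}\sum_{k<R}t_k\rho^k\pmod{\rho^R}\Big\}.
\]
This is a positive definite quadratic form, being the restriction of a squared quotient norm.

Define the $\ell_2$-valued holomorphic function $Tz(\rho)=\sqrt{1-\rho^2}\sum_{k\ge0}\rho^kP^kz$. Minimising coordinate by coordinate, we have
\begin{equation}\label{eq:jet}
Q_F(z)=\min\Big\{\int\|h(\rho)\|_2^2\,d\nu\ \Big|\ h:\mathcal O\to\ell_2\text{ holomorphic},\ h\equiv Tz\pmod{\rho^R}\Big\}.
\end{equation}
Summing geometric series gives, on $\mathcal O$,
\[
\|Te_v\|_2^2=\frac{|1-\rho^2|}{1-|\rho|^2}\le1+\eps,\qquad\sum_rTe_v(r)\,Te_w(r)=\rho^{\dist_F(v,w)},
\]
with no complex conjugation in the second formula. The first formula proves (a). By the second, for $h$ as in~\eqref{eq:jet},
\[
\sum_v\varphi(\dist_F(v,w))z(v)=\mathrm{Re}\,\Lambda\Big(\sum_rh(r)\,Te_w(r)\Big).
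\]
The Cauchy--Schwarz inequality gives (c) for $\varphi$. Replacing $\Lambda$ by $h\mapsto\gamma h'(0)$ gives the other case.

For (b) we may assume that $F$ is a tree. Attach the rays of both roots. Together with the path between the roots they form a two-sided infinite path $\Pi$. The two parent maps agree outside $\Pi$. On $\ell_2(\Pi)$ they are a bilateral shift $U$ and its inverse. Following a vertex upwards until it meets $\Pi$ shows that $T'z(\rho)=V(\rho)Tz(\rho)$, where $V(\rho)$ is the identity outside $\Pi$ and equals $(1-\rho U^{-1})^{-1}(1-\rho U)$ on $\ell_2(\Pi)$. This operator is holomorphic in $\rho$, and on $\mathcal O$ its norm is at most
\[
\sup_{|\zeta|=1}\frac{|1-\rho\zeta|}{|1-\bar\rho\zeta|}\le1+\frac{2|\mathrm{Im}\,\rho|}{1-|\rho|}\le1+\eps.
\]
Multiplying a minimiser in~\eqref{eq:jet} by $V$ proves (b).
\end{proof}

\subsection{Small subgraphs of a sparse graph}

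The next lemma combines the predimension closure of Hrushovski~\cite{Hrushovski} with the path decomposition of~\cite{ABLT}.

\begin{lem}\label{lem:closure}
Let $\ell,m\ge1$ and $\eta=1/(12\ell)$, and let $G$ be $(\eta,8m/\eta)$-sparse. To each set $S$ of at most $m+1$ vertices one can assign a set $\overline S\supseteq S$, with $\overline\emptyset=\emptyset$, such that:
\begin{enumerate}
\item[(a)] every path of length at most $\ell$ with both ends in $\overline S$ lies in $\overline S$;
\item[(b)] if $S\subseteq S'$, then $\overline{S'}$ is obtained from $\overline S$ by a sequence of steps. Each step adds either one vertex of degree at most one, or a path of $\ell$ vertices all of degree two. Degrees refer to the induced graph just after the step.
\end{enumerate}
\end{lem}

\begin{proof}
Let $e(W)$ count the edges spanned by $W$. The function $\pi(W)=(1+2\eta)|W|-e(W)$ is submodular, and $\pi(W)\ge\eta|W|$ for $|W|\le8m/\eta$. Among the supersets of $S$ within this size bound, let $\overline S$ be a minimiser of $\pi$ of least cardinality. Since $\pi(S)\le4m$, we have $|\overline S|\le4m/\eta$. If $S\subseteq S'$, then $\pi(\overline S\cup\overline{S'})\ge\pi(\overline{S'})$. Submodularity gives $\pi(\overline S\cap\overline{S'})\le\pi(\overline S)$, and so $\overline S\subseteq\overline{S'}$.

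Put $H=\overline S$. If $W$ is disjoint from $H$ and $|W|\le4m/\eta$, minimality gives
\begin{equation}\label{eq:closed}
e(W)+e(W,H)\le(1+2\eta)|W|.
\end{equation}
A path that leaves $H$ for $k$ vertices and returns gives $k+1\le(1+2\eta)k$, so $k\ge6\ell$. This proves (a).

For (b) we work backwards. It suffices to find a last step for each nonempty $W\subseteq\overline{S'}\setminus H$. Suppose that all vertices of $W$ have degree at least two in $G[H\cup W]$. By~\eqref{eq:closed},
\[
\sum_{v\in W}(\deg v-2)+e(W,H)\le4\eta|W|.
\]
So at least half of the vertices of $W$ have degree two. They induce a union of paths and cycles. A cycle has more than $\ell$ vertices, by the girth condition. Each path sends two edges to $H$ or to vertices of $W$ of higher degree. Since $\deg v\le3(\deg v-2)$ for the latter, there are at most $6\eta|W|$ paths. If there is no cycle, one path therefore has at least $1/(12\eta)=\ell$ vertices. In either case $W$ contains $\ell$ consecutive vertices of degree two.
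\end{proof}

\subsection{Consistent norms on small subgraphs}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
It is enough to prove the theorem for small $\eps$, with $O(\eps)$ in place of $\eps$ in the conclusion. Take $R,\mathfrak q,\varphi,\gamma$ from Lemma~\ref{lem:forest}. Let $L$ be a large integer depending only on $\eps$, to be fixed below. Put $\ell=(L+1)(2R+2)$ and $\eta=1/(12\ell)$.

On a subforest of $G$ we have $\|P\|^2\le\Delta$. So $D^{-1}\|z\|_2^2\le Q_F(z)\le D\|z\|_2^2$, where $D=C_1\Delta^R$ and $C_1\ge1$ depends only on $\eps$. Take $m$ from Lemma~\ref{lem:glue}, and choose $C_0$, depending only on $\eps$, such that $8m/\eta\le\Delta^{C_0}$. Then Lemma~\ref{lem:closure} applies.

For a rooted subforest $F$ choose vertex signs $\tau$ with $\tau(v)\tau(w)=s(vw)$ on its edges, and put $Q^s_F(z)=Q_F(\tau z)$. This does not depend on the choice of $\tau$. A \emph{scheme} on a vertex set $H$ is a list $F_1,\dots,F_L$ of rooted forests, each with vertex set $H$ and edges in $G[H]$, such that
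\begin{itemize}
\item each edge of $G[H]$ is missing from at most one of the forests;
\item any two distinct edges that are missing, from the same or from different forests, are at distance more than $2R$ in $G[H]$.
\end{itemize}
The form of the scheme is $B=\frac1L\sum_iQ^s_{F_i}$, a quadratic form on $\RR^H$.

\medskip\noindent\emph{Consistency.}
Let $S\subseteq S'$ have at most $m+1$ vertices, and put $H=\overline S$ and $H'=\overline{S'}$. We claim that the forms of schemes on $H$ are exactly the restrictions of the forms of schemes on $H'$.

A scheme on $H'$ induces one on $H$, in which a vertex becomes a root if it loses its parent. Nonzero matrix entries of $Q^s_{F_i}$ are determined by paths shorter than $2R$. Such paths between vertices of $H$ stay in $H$, by Lemma~\ref{lem:closure}(a). So the induced scheme has the restricted form.

Conversely, extend a scheme on $H$ along the steps of Lemma~\ref{lem:closure}(b). A single new vertex becomes, in every forest, a child of its neighbour, or a root if it has none. A new path brings $\ell+1$ edges, which we number $0,\dots,\ell$ in order. In $F_i$ omit edge number $i(2R+2)$, and hang each of the two remaining pieces from its old endpoint. The missing edges remain more than $2R$ apart, and no old vertex changes its parent. The resulting scheme on $H'$ induces the given one, which proves the claim. Starting from the empty set also shows that schemes exist.

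\medskip\noindent\emph{Comparison.}
We next show that, for large $L$, the forms of any two schemes $(F_i)$ and $(F'_j)$ on $H$ satisfy
\begin{equation}\label{eq:compare}
B'\le(1+\eps)^3B.
\end{equation}
Obtain $F_{ij}$ from $F_i$ by cutting the edges that are missing from $F'_j$; the lower end of each cut edge becomes a root. Define $F'_{ji}$ symmetrically. These two forests have the same edges, so Lemma~\ref{lem:forest}(b) gives $Q^s_{F'_{ji}}\le(1+\eps)^2Q^s_{F_{ij}}$. It remains to prove that
\begin{equation}\label{eq:cut}
\frac1L\sum_jQ^s_{F_{ij}}(z)=\big(1+O_\eps(L^{-1/2})\big)\,Q^s_{F_i}(z),
\end{equation}
since the same statement then holds with the schemes exchanged.

Fix $i$. The vertex signs for $F_i$ also serve for all $F_{ij}$, so we absorb them into $z$. Compute $J_z$ in $F_i$, and let $U_j$ be the set of lower ends of the edges cut in forming $F_{ij}$. These edges are more than $2R$ apart. Hence the cut above $v\in U_j$ changes $J_z$ only at the $R-1$ nearest proper ancestors of $v$ and at the first $R-1$ vertices of its new ray. Each change has Euclidean norm at most $\|J_z(v)\|_2$, and different cuts affect different vertices. The total squared change is therefore at most $2R\sum_{v\in U_j}\|J_z(v)\|_2^2$.

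The sets $U_j$ are disjoint, so the average over $j$ of the squared change is at most $(2R/L)\sum_r\|J_z(r)\|_2^2$. As $\mathfrak q$ is positive definite, the triangle inequality gives~\eqref{eq:cut}. The constant does not depend on $\Delta$. We fix $L\ge1+1/\eps$ so that~\eqref{eq:compare} holds.

\medskip\noindent\emph{The norm.}
For $m$-sparse $z$, let $\Phi(z)$ be the maximum of $B(z)$ over all schemes on $\overline S$, where $S$ is any set of at most $m+1$ vertices containing $\supp z$. By consistency, this does not depend on $S$. On $\RR^S$ it is a maximum of positive definite forms. Choosing $B$ optimal for $x$ and using~\eqref{eq:compare}, we get
\[
\av\Phi(x\pm y)\ge B(x)+B(y)\ge\Phi(x)+(1+\eps)^{-3}\Phi(y).
\]
Thus $\Phi$ satisfies the hypotheses of Lemma~\ref{lem:glue} with $\theta=(1+\eps)^{-3}$. Also $\Phi(e_v)\le1+\eps$.

\medskip\noindent\emph{The functionals.}
Vertices at distance less than $R$ are joined by a unique shortest path, by the girth condition. Let $s(v,w)$ be the product of the signs on it. For either function $\psi$ of Lemma~\ref{lem:forest}(c), put
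\[
g^\psi_w(z)=\sum_{v:\ \dist_G(v,w)<R}s(v,w)\,\psi(\dist_G(v,w))\,z(v).
\]
Then $\|g_w^\psi\|_2^2\le\Delta^R\le D$. Given an $m$-sparse $z$, take a scheme on $H=\overline{\supp z\cup\{w\}}$. The paths shorter than $R$ from $w$ to vertices of $H$ lie in $H$, and together they contain at most one missing edge. So at least $L-1$ of the forests contain all these paths. For each such forest, Lemma~\ref{lem:forest}(c) gives $g_w^\psi(z)^2\le(1+\eps)Q^s_{F_i}(z)$. Averaging,
\[
g_w^\psi(z)^2\le(1+\eps)\frac L{L-1}B(z)\le(1+\eps)^2\Phi(z).
\]

Lemma~\ref{lem:glue} now gives a $(1-O(\eps))$-convex norm in which all $e_v$ and all $g_w^\psi$ have norm at most $\kappa$, where $\kappa=1+O(\eps)$ depends only on $\eps$. Let $x_v=e_v/\kappa$. Let $g_w$ and $g_w'$ be $g_w^\psi/\kappa$ for $\psi=\varphi$ and $\psi=\gamma\mathbf 1_{\{1\}}$ respectively. On an edge,
\[
s(vw)g_w(x_v)=\varphi(1)/\kappa^2\ge1-O(\eps),\qquad g'_w(x_v)=s(vw)\gamma/\kappa^2.
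\]
On all other pairs $g'_w(x_v)=0$. This proves the theorem with $\gamma_0=\gamma/\kappa^2$.
\end{proof}

Together with Theorem~\ref{thm:entropy}, this completes the proof of Theorem~\ref{thm:main}. It remains open whether the separation survives when the entropy is also required to be additive on arbitrarily many copies of the system.

\end{document}
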